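# SHARP WORST-CASE STABILITY OF THE PROJECTION ALGORITHM FOR COMPLETELY GENERALIZED QUASIVARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Liu, Ume and Kang proved that a projection algorithm converges to a solution of their multivalued quasivariational inequality for every load $f$. We determine how the solution found depends on $f$, for a fixed starting point and bounded sets of loads. Let $\kappa$ be the convergence factor in their proof. A change of the load by at most $t$ separates the sets of possible limits by at most
$$\exp\Big(-(i+o(1))\ln\frac1\kappa\cdot\frac{\ln(1/t)}{\ln\ln(1/t)}\Big),\qquad t\to0 .$$
For closed bounded values, $i=1$ and the bound concerns the gap between the two sets. For convex values, $i=2$ and it concerns their Hausdorff distance. Examples in $\mathbb R^3$ show that neither constant can be increased. In these examples no implementation of the algorithm is Hölder stable, although there is a solution depending affinely on $f$. We also find the sharp bounds when the tolerance $1/n$ in the selection step is replaced by any positive nonincreasing null sequence or, for convex values, by zero. A small constant tolerance gives Hölder bounds.

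**AMS Subject Classification:** 47J20, 49J40, 47H04

**Key Words:** completely generalized quasivariational inequality, projection method, Nadler selection, modulus of continuity, sensitivity analysis

## 1. Introduction

Projection methods are a standard way of solving variational and quasivariational inequalities. When the data are multivalued, they are usually combined with the selection procedure of Nadler [10], as in Huang [4] and Liu-Ume-Kang [7]. At step $n$ of the algorithm in [7], a selected point may move by $1+1/n$ times the Hausdorff distance between the old set and the new one. The tolerance $1/n$ is there because nearest points need not exist.

Such problems generally have many solutions, and the dependence of the whole solution set on the data has been well studied. Markin [9] and Lim [6] treated fixed point sets of multivalued contractions, and Ding [3] treated quasivariational inclusions. For convex values, Ricceri [12] and Rybiński [13] obtained continuous retractions onto fixed point sets and continuous selections of them. Reich-Zaslavski [11] studied the convergence of inexact iterations, and Vlatakis-Gkaragkounis and Xiong [14] recently studied the complexity of finding a fixed point. These works do not address the following question, which we have not seen asked.

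*How much can the solution found by the algorithm change when the load changes slightly?*

In this paper we answer it in the worst-case sense, for a fixed starting point and bounded sets of loads. The answer is governed by the tolerances. A step with tolerance $\varepsilon$ can be forced to magnify a perturbation by a factor of order $1/\varepsilon$, or $1/\sqrt\varepsilon$ for convex values, and one problem can force such magnifications along arbitrarily long stretches of consecutive steps. Consequently, among nonincreasing tolerances small enough for the convergence proof, Hölder bounds hold for all problems exactly when the tolerances stay away from zero. For convex values, always choosing the nearest point gives only a logarithmic modulus of continuity in the worst case. Our lower bounds hold for all choices that the algorithm permits.

## 2. Preliminaries

Throughout, $H$ is a real Hilbert space. We write $CB(H)$ for its nonempty closed bounded subsets, $CC(H)$ for its nonempty closed convex subsets, $P_E$ for the projection onto $E\in CC(H)$, and $\mathbb B(v,R)$ for a closed ball. The Hausdorff distance is $d_H$, and
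$$\operatorname{gap}(E,E')=\inf\{\|v-v'\|:v\in E,\ v'\in E'\}\le d_H(E,E').$$

Let $A,g,h:H\to H$, $B,C,D:H\to CB(H)$, $K:H\to CC(H)$ and $N:H^3\to H$. For a *load* $f\in H$, the problem solved in [7] is to find $u\in H$, $y\in Bu$, $z\in Cu$, $w\in Du$ with $gu\in K(w)$ and
$$\langle hgu-N(Au,y,z)+f,\ v-gu\rangle\ge0\quad\text{for all }v\in K(w).\tag{2.1}$$

**Definition 2.1.** The data and a number $\rho>0$ are *admissible* if the following conditions hold. Lipschitz constants are allowed to vanish.

(i) $g,h,A$ have Lipschitz constants $p,q,\alpha$, and $N$ has Lipschitz constants $\sigma,\eta,\zeta$ in its three arguments. The mappings $B,C,D$ have Lipschitz constants $\beta,\gamma,\xi$ for $d_H$.

(ii) There are $\delta,\tau>0$ and $\mu\ge0$ such that, for all $u,v,y,z\in H$,
$$\langle gu-gv,u-v\rangle\ge\delta\|u-v\|^2,\qquad \|P_{K(u)}z-P_{K(v)}z\|\le\mu\|u-v\|,$$
$$\langle N(Au,y,z)-N(Av,y,z),u-v\rangle\le-\tau\|u-v\|^2 .$$

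(iii) The number $\theta=\theta_0+\rho\eta\beta+\rho\zeta\gamma+\mu\xi$ lies in $(0,1)$, where
$$\theta_0=2\sqrt{1-2\delta+p^2}+\sqrt{1-2\rho\tau+\rho^2\sigma^2\alpha^2}+\rho qp .$$

The hypotheses of [7, Theorem 3.1] imply admissibility, which we assume from now on. We fix $\lambda\in(0,1]$ and put
$$\kappa=1-\lambda(1-\theta).$$
For $U=(u,y,z,w)\in H^4$, let $\|U\|$ be the largest of the four norms, and let
$$\Phi_f(U)=u-gu+P_{K(w)}[gu-\rho(hgu-N(Au,y,z)+f)].$$

**Definition 2.2.** A *tolerance sequence* is a nonincreasing sequence $(\varepsilon_n)_{n\ge1}$ in $[0,1]$ whose limit $\varepsilon_\infty$ satisfies $(1+\varepsilon_\infty)\theta<1$. We consider two cases.

*Case 1:* all $\varepsilon_n$ are positive, and the values of $B,C,D$ are arbitrary members of $CB(H)$.

*Case 2:* the values of $B,C,D$ are convex, and $\varepsilon_n=0$ is allowed.

**Definition 2.3.** Suppose that $\varepsilon_\infty=0$, and put $a_j=\ln(1/\varepsilon_j)\in[0,\infty]$. In Cases 1 and 2, respectively, let
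$$\Gamma_1(n)=\sum_{j=1}^na_j,\qquad \Gamma_2(n)=\min_{0\le k\le n}\Big\{\frac12\sum_{j=1}^ka_j+2^{n-k}-1\Big\}.\tag{2.2}$$
For $0<t<1$ and $i=1,2$, let
$$T_i(t)=\max\{n\ge0:\Gamma_i(n)\le\ln(1/t)\}.$$

The number $\Gamma_2(n)$ is the sum of the $n$ smallest entries in the combined list
$$a_1/2,\ a_2/2,\ a_3/2,\ \dots;\qquad 1,\ 2,\ 4,\ \dots.\tag{2.3}$$
In both cases, therefore, $\Gamma_i(n)/n$ is the average of the first $n$ terms of a nondecreasing sequence tending to infinity. Hence $T_i(t)\to\infty$ and $T_i(t)=o(\ln(1/t))$ as $t\to0$. Moreover, for fixed $\nu>1$ and $c>0$,
$$\Gamma_i(m)-\Gamma_i(n)\ge(1-1/\nu)\Gamma_i(m)\ge cm\quad\text{if }m\ge\nu n\text{ and }m\text{ is large}.\tag{2.4}$$

### Special Cases

If $\varepsilon_n=1/n$, then $\Gamma_1(n)=\ln n!$. Also
$$0\le\tfrac12\ln n!-\Gamma_2(n)\le\max_{j\ge0}\big(\tfrac j2\ln n-2^j+1\big)=O(\ln^2n).$$
It follows that
$$T_i(t)\sim\frac{i\,\ln(1/t)}{\ln\ln(1/t)},\qquad i=1,2.\tag{2.5}$$

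If $\varepsilon_n=0$ for all $n$, then $\Gamma_2(n)=2^n-1$, and
$$T_2(t)\sim\log_2\ln(1/t).\tag{2.6}$$

## 3. Main Results

The first two lemmas describe one selection step.

**Lemma 3.1.** *Let $0<\varepsilon\le1$ and $\Delta>0$. Let $E,E',G,G'\in CB(H)$, $v\in E$ and $v'\in E'$, and suppose that $\|v-v'\|$, $d_H(E,E')$ and $d_H(G,G')$ are at most $\Delta$. Put $r=d_H(E,G)$ and $r'=d_H(E',G')$. Then there are points*
$$x\in G\cap\mathbb B(v,(1+\varepsilon)r),\qquad x'\in G'\cap\mathbb B(v',(1+\varepsilon)r')$$
*with $\|x-x'\|\le29\Delta/\varepsilon$.*

*Proof.* Both intersections are nonempty, and $|r-r'|\le2\Delta$. Suppose first that $\varepsilon\min\{r,r'\}\ge6\Delta$. Choose $x\in G$ with $\|x-v\|\le r+\Delta$, and then $x'\in G'$ with $\|x'-x\|\le2\Delta$. Since $\|x'-v'\|\le r+4\Delta\le r'+6\Delta$, these points are as required.

Otherwise $r+r'\le12\Delta/\varepsilon+2\Delta$. Any points of the two intersections are then within $\Delta+2(r+r')\le29\Delta/\varepsilon$ of each other. □

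Estimates of the next kind are known for best and almost best approximations; see Daniel [2] and Marinov [8]. We prove the form that we need, reading $1/0$ as $\infty$.

**Lemma 3.2.** *Let $0\le\varepsilon\le1$ and $\Delta>0$. Let $E,E'\in CB(H)$ be convex, let $v,v'\in H$, and let $R\ge(1+\varepsilon)d(v,E)$ and $R'\ge(1+\varepsilon)d(v',E')$. If $\|v-v'\|$, $d_H(E,E')$ and $|R-R'|$ are at most $\Delta$, then*
$$d_H\big(E\cap\mathbb B(v,R),\,E'\cap\mathbb B(v',R')\big)\le\min\Big\{\frac{7\Delta}{\sqrt\varepsilon},\ 4\Delta+\sqrt{6\Delta\max\{R,R'\}}\Big\}.$$

*Proof.* We may assume that $v'=0$. Take $x\in E\cap\mathbb B(v,R)$ and put $x_1=P_{E'}x$. Then $\|x_1-x\|\le\Delta$ and $\|x_1\|\le R'+3\Delta$. If $\|x_1\|\le R'$, then $x_1$ lies in the second intersection.

Otherwise let $x_0=P_{E'}0$, and choose $x_2$ of norm $R'$ on the segment $[x_0,x_1]$. Let $e$ be the unit vector in the direction of $x_1-x_0$, and put $l=\|x_1-x_2\|$. The projection inequality gives $\langle x_2,e\rangle\ge\langle x_0,e\rangle\ge0$. Since $x_0$ and $x_2$ have the same component orthogonal to $e$,
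$$\langle x_2,e\rangle^2\ge R'^2-\|x_0\|^2\ge\big(1-(1+\varepsilon)^{-2}\big)R'^2\ge\varepsilon R'^2/4 .$$
Therefore
$$l^2+l\sqrt\varepsilon\,R'\le l^2+2l\langle x_2,e\rangle=\|x_1\|^2-R'^2\le9\Delta^2+6R'\Delta .$$
This gives both $l\le6\Delta/\sqrt\varepsilon$ and $l\le3\Delta+\sqrt{6R'\Delta}$. As $\|x-x_2\|\le\Delta+l$, the assertion follows by symmetry. □

We fix a starting point $U_0=(u_0,y_0,z_0,w_0)$ with $y_0\in Bu_0$, $z_0\in Cu_0$ and $w_0\in Du_0$. It is the same for all loads.

**Algorithm 3.1.** For $n\ge1$, put
$$u_n=(1-\lambda)u_{n-1}+\lambda\Phi_f(U_{n-1}).\tag{3.1}$$
Choose any $w_n\in Du_n$ such that
$$\|w_n-w_{n-1}\|\le(1+\varepsilon_n)\,d_H(Du_{n-1},Du_n).\tag{3.2}$$
Choose $y_n\in Bu_n$ and $z_n\in Cu_n$ in the same way, and put $U_n=(u_n,y_n,z_n,w_n)$.

Any sequence so obtained is called a *run* for $f$. We write $\mathcal L(f)$ for the set of limits $\lim u_n$ of all runs for $f$.

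In a finite-dimensional space, the Steiner point $\operatorname{st}E$ of a nonempty compact convex set $E$ belongs to $E$. It is Lipschitz for $d_H$, with a constant depending only on the dimension. Applying it to an intersection with a ball is a standard device; see [1, Chapter 9] for these facts.

**Algorithm 3.2.** In Case 2 with $\dim H<\infty$, use (3.1) together with
$$w_n=\operatorname{st}\Big(Du_n\cap\mathbb B\big(w_{n-1},(1+\varepsilon_n)d(w_{n-1},Du_n)\big)\Big),$$
and the same rule for $y_n$ and $z_n$. If all $\varepsilon_n$ vanish, this is the nearest point rule $w_n=P_{Du_n}w_{n-1}$, which we allow in every Hilbert space.

**Remark 3.1.** For $\varepsilon_n=1/n$, Algorithm 3.1 is exactly Algorithm 3.1 of [7]. Algorithm 3.2 singles out one run for each load.

The next lemma is the convergence argument of [7], with uniform constants.

**Lemma 3.3.** *Let $F\subset H$ be bounded, and let $1-\lambda+\lambda(1+\varepsilon_\infty)\theta<\kappa_1<1$. There is a constant $c_1$ such that every run for every $f\in F$ converges to a solution $U_\infty$ of (2.1), and $\|U_n-U_\infty\|\le c_1\kappa_1^n$ for all $n\ge0$.*

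*Proof.* Expanding squares gives
$$\|u-u'-(gu-gu')\|\le\sqrt{1-2\delta+p^2}\,\|u-u'\|,$$
$$\|u-u'+\rho(N(Au,y,z)-N(Au',y,z))\|\le\sqrt{1-2\rho\tau+\rho^2\sigma^2\alpha^2}\,\|u-u'\|.$$
Since projections are nonexpansive, we obtain
$$\begin{aligned}\|\Phi_f(U)-\Phi_{f'}(U')\|\le{}&\theta_0\|u-u'\|+\rho\eta\|y-y'\|+\rho\zeta\|z-z'\|\\&+\mu\|w-w'\|+\rho\|f-f'\|.\end{aligned}\tag{3.3}$$
By (3.1) and (3.2),
$$\|u_{n+1}-u_n\|\le\big(1-\lambda+\lambda(1+\varepsilon_n)\theta\big)\|u_n-u_{n-1}\|.\tag{3.4}$$
The first step $\|u_1-u_0\|$ is bounded for $f\in F$, and $\|U_n-U_{n-1}\|$ is at most a fixed multiple of $\|u_n-u_{n-1}\|$. This proves convergence and the estimate.

The values of $B,C,D$ are closed, so the limit satisfies $y\in Bu$, $z\in Cu$ and $w\in Du$. It also satisfies $u=\Phi_f(U_\infty)$, which is (2.1) by the variational characterization of the projection. □

**Remark 3.2.** The full solution set is Lipschitz in $f$. Indeed, start a run for $f'$, with tolerances $1/n$, at a solution for $f$. Then $\|u_1-u_0\|\le\lambda\rho\|f-f'\|$ by (3.3). By (3.4), the run ends within a fixed multiple of $\|f-f'\|$ of its starting point.

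We now estimate the dependence of $\mathcal L(f)$ on $f$.

**Theorem 3.1.** *Let the data be admissible, let $\varepsilon_\infty=0$, let $F\subset H$ be bounded, and let $\kappa<\kappa_+<1$. The following hold for all sufficiently small $t>0$ and all $f,f'\in F$ with $\|f-f'\|\le t$.*

*(i) In Case 1, $\operatorname{gap}(\mathcal L(f),\mathcal L(f'))\le\kappa_+^{T_1(t)}$.*

*(ii) In Case 2, $d_H(\mathcal L(f),\mathcal L(f'))\le\kappa_+^{T_2(t)}$.*

*(iii) In Case 2, if $\dim H<\infty$ or all $\varepsilon_n$ vanish, the limits of Algorithm 3.2 for $f$ and $f'$ are within $\kappa_+^{T_2(t)}$ of each other.*

*Proof.* We construct runs $(U_n)$ for $f$ and $(U_n')$ for $f'$ side by side. Put $\Delta_n=t+\|U_n-U_n'\|$, so that $\Delta_0=t$. By (3.3), $\|u_n-u_n'\|$ is at most a fixed multiple of $\Delta_{n-1}$. The same is then true of the Hausdorff distances between corresponding values of $B,C,D$. It is also true of the differences between corresponding radii in either algorithm.

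For (i), make the three pairs of selections by Lemma 3.1. With a constant $c\ge2$ independent of $n,t,f,f'$, we get
$$\Delta_n\le c\,\Delta_{n-1}/\varepsilon_n.\tag{3.5}$$

For (ii), let $(U_n)$ be an arbitrary run for $f$. Let $w_n'$ be the projection of $w_n$ onto the closed convex set of choices permitted by (3.2) for the second run. Choose $y_n'$ and $z_n'$ likewise. For (iii), take the two runs of Algorithm 3.2. All radii and all $\Delta_n$ are uniformly bounded by Lemma 3.3. So in both situations Lemma 3.2 gives, with a suitable $c\ge2$,
$$\Delta_n\le c\min\big\{\Delta_{n-1}/\sqrt{\varepsilon_n},\ \sqrt{\Delta_{n-1}}\big\}.\tag{3.6}$$

Choose $\kappa_1\in(\kappa,\kappa_+)$ and $\nu>1$ with $\kappa_1^{1/\nu^2}<\kappa_+$. In Case $i$, put
$$\omega=\ln(1/\kappa),\quad T=T_i(t),\quad n=\lfloor T/\nu^2\rfloor,\quad n'=n+\lceil\log_2(1+\omega n)\rceil .$$
For small $t$ we have $T\ge\nu n'$, so (2.4) yields
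$$\ln(1/t)\ge\Gamma_i(T)\ge\Gamma_i(n')+(\omega+\ln c)n.\tag{3.7}$$
In Case 1, (3.5) and (3.7) give $\Delta_n\le\kappa^n$.

In Case 2, let $k'$ attain the minimum defining $\Gamma_2(n')$, and put $k=\min\{k',n\}$. Then $a_1,\dots,a_k$ are finite. Use the first bound in (3.6) for $k$ steps and the second for the remaining $n-k$ steps. Together with (3.7), this gives
$$\begin{aligned}\ln\Delta_n&\le2\ln c-2^{k-n}\Big(\ln\frac1t-k\ln c-\frac12\sum_{j=1}^ka_j\Big)\\&\le2\ln c-2^{k-n}\big(2^{n'-k'}-1+\omega n\big).\end{aligned}$$
The last bracket is at least $2^{n-k}\omega n$. This is clear if $k=n$. If $k<n$, then $k'=k$ and it follows from $2^{n'-n}\ge1+\omega n$. Hence $\Delta_n\le c^2\kappa^n$.

In both cases, Lemma 3.3 now gives
$$\|U_\infty-U_\infty'\|\le c^2\kappa^n+2c_1\kappa_1^n\le\kappa_+^{T}$$
for small $t$. In (ii) the first run was arbitrary and the loads can be interchanged, so we obtain the bound for $d_H$. □

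For the lower bound we combine infinitely many constructions in one problem. Given $0<\kappa_0<1$, put
$$J_m=\{s\in\mathbb R:|s-\kappa_0^m|\le(1-\kappa_0)\kappa_0^m/4\}\subset(0,1),\qquad m\ge1.$$

**Lemma 3.4.** *Let $\psi_{m,n}:\mathbb R\to\mathbb R$, for $m\ge1$ and $n\ge0$, be $1$-Lipschitz. Suppose that $|\psi_{m,n}|\le\kappa_0^m$, that $\psi_{m,0}=0$, and that $\psi_{m,n}=\psi_{m,m}$ for $n\ge m$. Then there is a function $\Psi:\mathbb R^3\to[-1,1]$, with Lipschitz constant $8(1-\kappa_0)^{-2}$, such that*
$$\Psi\big(\kappa_0^n,\ b,\ (1-\kappa_0^n)s\big)=\psi_{m,n}(b+s-\kappa_0^m)\quad\text{for all }m,n,\ b\in\mathbb R,\ s\in J_m.$$

*Proof.* Consider two of the prescribed points, with parameters $(m,n,b,s)$ and $(m',n',b',s')$, at distance $d$. If $n=n'=0$, both values vanish. If just one of $n,n'$ is zero, then $d\ge1-\kappa_0$ and the values differ by at most $1$.

Let $n,n'\ge1$. Comparing first and third coordinates gives $|s-s'|\le2d/(1-\kappa_0)$. Up to symmetry there are three possibilities.

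- If $m<m'$, then $|s-s'|\ge(1-\kappa_0)\kappa_0^m/2$. The values differ by at most $2\kappa_0^m\le8d/(1-\kappa_0)^2$.
- If $m=m'$ and $\psi_{m,n}=\psi_{m,n'}$, they differ by at most $|b-b'|+|s-s'|\le3d/(1-\kappa_0)$.
- Otherwise $m=m'$, $n\ne n'$ and $\min\{n,n'\}<m$. Then $d\ge(1-\kappa_0)\kappa_0^m$, and the values differ by at most $2d/(1-\kappa_0)$.

Thus the prescription is consistent and has the stated Lipschitz constant. A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant [5]. Truncate such an extension to $[-1,1]$. □

**Theorem 3.2.** *Fix $\lambda\in(0,1]$, $\theta\in(0,1)$, $0<\kappa_-<\kappa$ and $i\in\{1,2\}$. Fix a tolerance sequence with $\varepsilon_\infty=0$, with positive terms if $i=1$. There are admissible data in $\mathbb R^3$ with this $\theta$, and a starting point, with the following properties.*

*(i) $B$ and $C$ are constant and single-valued. Each $Du$ is a union of two segments if $i=1$, and the convex hull of three points if $i=2$.*

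*(ii) Problem (2.1) has a solution depending affinely on $f\in\mathbb R^3$.*

*(iii) For every sufficiently small $t>0$ there are loads $f,f'$ in the unit ball such that*
$$\|f-f'\|\le t,\qquad \operatorname{gap}(\mathcal L(f),\mathcal L(f'))\ge\kappa_-^{T_i(t)}.$$

*Proof.* **Step 1. The common data.** Let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the standard basis, and denote coordinates by superscripts. Choose $\kappa_0$ with $\max\{\kappa_-,1-\lambda\}<\kappa_0<\kappa$, and put
$$\rho=\frac{1-\kappa_0}{\lambda},\qquad\xi=\frac{16}{(1-\kappa_0)^2},\qquad\mu=\frac{\theta+\rho-1}{\xi},\qquad L=\frac{40}{\lambda\mu}.$$
Then $1-\theta<\rho<1$, $0<\mu<1$ and $L\ge40$. Fix $n_0\ge1$ with $2L\sqrt{\varepsilon_{n_0}}\le1$. Let $g$ and $A$ be the identity, and let
$$h=0,\quad Bu=Cu=\{0\},\quad N(x,y,z)=-x,\quad K(w)=\{v:v^{(2)}=\mu w^{(2)}\}.$$
For any $\xi$-Lipschitz $D$ these data are admissible, with $\theta_0=1-\rho$ and $\theta_0+\mu\xi=\theta$.

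Start from $u_0=\mathbf e_1$ and $y_0=z_0=w_0=0$. For the load $f=-s\mathbf e_3$, every run satisfies
$$u_n=\big(\kappa_0^n,\ b_n,\ (1-\kappa_0^n)s\big),\qquad b_0=0,\quad b_{n+1}=(1-\lambda)b_n+\lambda\mu w_n^{(2)}.\tag{3.8}$$

We shall construct $D$, a constant $c_0>0$, and numbers $t_m>0$ for $m>n_0$, such that
$$\kappa_0^m\pm t_m\in J_m,\qquad t_m\le L^m\exp(-\Gamma_i(m-n_0)),\tag{3.9}$$
and
$$\pm\lim_{n\to\infty}w_n^{(2)}\ge c_0\kappa_0^m/m\quad\text{for every run with }s=\kappa_0^m\pm t_m.\tag{3.10}$$

The mapping $D$ will be built from functions given by Lemma 3.4. In each family we put $\psi_{m,n}=0$ if $m\le n_0$ or $n<n_0$, and $\psi_{m,n}=\psi_{m,m}$ if $n>m$. It remains to define $\psi_{m,n}$ for $m>n_0$ and $n_0\le n\le m$. We suppress the dependence of auxiliary numbers on $m$, and write $[x]_r=\max\{-r,\min\{r,x\}\}$.

For $s\in J_m$, the sets $Du_n$ with $n<n_0$ will all coincide. Hence (3.2) and (3.8) force $w_{n_0-1}=0$ and $b_{n_0}=0$. Both constructions are symmetric under reflection of the second coordinate and of $s-\kappa_0^m$. We therefore check (3.10) only for the plus sign.

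**Step 2. The construction for $i=1$.** Put
$$r_m=(1-\kappa_0)\kappa_0^m/4,\qquad r_{n-1}=2\varepsilon_nr_n\quad(n_0<n\le m),\qquad t_m=r_{n_0}.$$
Then $r_{n-1}\le r_n/3$. Since $\sum_{n=n_0+1}^ma_n\ge\Gamma_1(m-n_0)$, (3.9) holds. Define
$$\psi^\pm_{m,n_0}(x)=\pm2r_{n_0}-[x]_{r_{n_0}},\qquad\psi^\pm_{m,n}(x)=\pm r_n\quad(n_0<n\le m).$$
Let $\Psi^\pm$ be the functions given by Lemma 3.4, and put
$$Du=\big([-1,\Psi^-(u)]\cup[\Psi^+(u),1]\big)\mathbf e_2.$$
This mapping is $\xi$-Lipschitz, and $0\in Du_0$.

Take a run with $s=\kappa_0^m+t_m$, and identify $\mathbb R\mathbf e_2$ with $\mathbb R$. The set $Du_{n_0}$ is $[-1,1]$ with $(-3r_{n_0},r_{n_0})$ removed. By (3.2),
$$|w_{n_0}|\le2(1+\varepsilon_{n_0})r_{n_0}<3r_{n_0},$$
so $w_{n_0}\ge r_{n_0}$.

For $n_0<n\le m$ the removed interval is $(-r_n,r_n)$, which contains the preceding one. Hence $d_H(Du_{n-1},Du_n)\le r_n$, and
$$|w_n-w_{n-1}|\le(1+\varepsilon_n)r_n<r_n+r_{n-1}.$$
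Thus $w_{n-1}\ge r_{n-1}$ implies $w_n\ge r_n$. After step $m$ the sets do not change, so $w_n=w_m\ge r_m$. This proves (3.10).

**Step 3. The construction for $i=2$.** The values will be thin triangles whose short side advances by $l_n$ at step $n$. Tilting that side by an amount $k_n$ will force a much larger sideways displacement, of order $r_n$. Through (3.8), this displacement produces the next tilt.

For $n_0\le n\le m$ put
$$\phi_n=\max\Big\{\sqrt{\varepsilon_n},\ \frac1{2L}\exp(-2^{m-n})\Big\}.$$
Then $L\phi_n\le1/2$, and $L\phi_n^2\le\phi_{n-1}$ for $n>n_0$. Define
$$r_m=\phi_m\frac{(1-\kappa_0)\kappa_0^m}{4m},\qquad r_{n-1}=L\phi_nr_n\quad(n_0<n\le m),$$
$$l_n=r_n/\phi_n,\qquad k_n=20\phi_nr_n,\qquad S_n=\sum_{j=n_0}^nl_j,\qquad t_m=k_{n_0}.$$
These definitions give $k_n\le\lambda\mu r_n/4$ and $r_n\le l_n$. For $n>n_0$ they also give
$$r_{n-1}\le r_n,\qquad l_{n-1}\le l_n,\qquad k_{n-1}\le k_n/2,\qquad k_n=\lambda\mu r_{n-1}/2.\tag{3.11}$$
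In particular, $S_n+2k_n\le(m+2)l_m\le\kappa_0^m/2$.

We have $t_m\le l_m$, which gives the first part of (3.9). Moreover,
$$t_m\le r_{n_0}\le L^m\prod_{n=n_0+1}^m\phi_n\le L^m\exp\Big(-\sum_{n=n_0+1}^m\min\{a_n/2,\,2^{m-n}\}\Big).$$
The terms of the last sum occupy $m-n_0$ different positions in the list (2.3). This gives the second part of (3.9).

Apply Lemma 3.4 to the three families
$$\psi_{m,n}(x)=r_n,\qquad\psi^\pm_{m,n}(x)=S_n+k_n\mp[x]_{k_n},$$
and put
$$Du=\operatorname{co}\big\{\mathbf e_1,\ \ \Psi^+(u)\mathbf e_1+\Psi(u)\mathbf e_2,\ \ \Psi^-(u)\mathbf e_1-\Psi(u)\mathbf e_2\big\}.$$
Each vertex is $\xi$-Lipschitz, hence so is $D$. Also $Du_0=[0,\mathbf e_1]$ contains $w_0$.

We now work in the plane of the first two coordinates. Put
$$V_n=(S_n,r_n),\qquad W_n=(S_n+2k_n,-r_n),\qquad E_n=\operatorname{co}\{(1,0),V_n,W_n\}.$$
For $n=n_0-1$ we use these formulas with $S_n=r_n=k_n=0$.

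Let $n_0\le n\le m$. The points $V_{n-1}$ and $W_{n-1}$ are within
$$\sqrt{l_n^2+4r_n^2}\le l_n+2\phi_nr_n$$
of $V_n$. Conversely, $E_{n-1}$ contains the segment from $(S_{n-1}+k_{n-1},0)$ to $(1,0)$, so $V_n$ and $W_n$ are within $r_n\le l_n$ of $E_{n-1}$. The distance to a convex set is a convex function, so it suffices to check vertices. Since $\varepsilon_n\le\phi_n^2$, we obtain
$$(1+\varepsilon_n)\,d_H(E_{n-1},E_n)\le l_n+5\phi_nr_n=l_n+k_n/4.\tag{3.12}$$
Checking the three vertices also shows that
$$v^{(1)}-S_n\ge k_n\big(1-v^{(2)}/r_n\big)\quad\text{for all }v\in E_n.\tag{3.13}$$

Take any run with $s=\kappa_0^m+t_m$. We claim that, for $n_0-1\le n\le m$,
$$Du_n=E_n,\qquad w_n^{(1)}-S_n\le k_n/2,\qquad w_n^{(2)}\ge r_n/2.\tag{3.14}$$
This holds for $n=n_0-1$. Suppose that it holds up to $n-1$. If $n=n_0$, then $b_n+t_m=k_n$. If $n>n_0$, then (3.8) and (3.11) give $b_n\ge\lambda\mu r_{n-1}/2=k_n$. In either case $[b_n+t_m]_{k_n}=k_n$, and so $Du_n=E_n$. By (3.2), (3.11) and (3.12),
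$$w_n^{(1)}-S_n\le k_{n-1}/2+k_n/4\le k_n/2.$$
Now (3.13) gives $w_n^{(2)}\ge r_n/2$, which proves the claim.

Finally, suppose that $n\ge m$, $b_n\ge0$, $Du_n=E_m$ and $w_n=w_m$. Then $b_{n+1}\ge\lambda\mu r_m/2\ge k_m$. Hence $Du_{n+1}=E_m$, and (3.2) gives $w_{n+1}=w_m$. By induction, $\lim w_n^{(2)}\ge r_m/2$. As $\phi_m\ge\exp(-1)/(2L)$, this proves (3.10).

**Step 4. Conclusion.** Property (i) is clear. In each construction all values of $D$ contain a common point $\bar w$, namely $\mathbf e_2$ or $\mathbf e_1$. Then $w=\bar w$ and $u=P_{K(\bar w)}(-f)$ solve (2.1). Since $K(\bar w)$ is a plane, this proves (ii).

By (3.8), $\lim b_n=\mu\lim w_n^{(2)}$. Thus the loads $f_m^\pm=-(\kappa_0^m\pm t_m)\mathbf e_3$ satisfy
$$\|f_m^+-f_m^-\|=2t_m,\qquad\operatorname{gap}\big(\mathcal L(f_m^+),\mathcal L(f_m^-)\big)\ge2\mu c_0\kappa_0^m/m.$$
Choose $\nu>1$ with $\kappa_0^\nu>\kappa_-$. Given a small $t$, put $n=T_i(t)+1$ and $m=n_0+\lceil\nu n\rceil$. By (2.4),
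$$\Gamma_i(m-n_0)\ge\Gamma_i(n)+\ln(2L^m)>\ln(1/t)+\ln(2L^m).$$
Hence $2t_m\le t$ by (3.9). Since $m=\nu T_i(t)+O(1)$, we also have $2\mu c_0\kappa_0^m/m\ge\kappa_-^{T_i(t)}$ for small $t$. This proves (iii). □

**Remark 3.3.** The gap in Theorem 3.1(i) cannot be replaced by $d_H$. In Step 2, every limit for $s\in J_m$ satisfies $|u^{(2)}|\ge\mu r_m$, and the sign of $u^{(2)}$ is forced to be different at $s=\kappa_0^m\pm t_m$. As $J_m$ is connected, $\mathcal L$ is not continuous for $d_H$ and has no continuous selection.

Combining the two theorems with (2.5) and (2.6) gives the following.

**Corollary 3.1.** *Consider admissible data, a fixed starting point and a bounded set of loads. For the tolerances $\varepsilon_n=1/n$ of [7], the quantities in Theorem 3.1 are, in Case $i$, at most*
$$\exp\Big(-(i+o(1))\ln\frac1\kappa\cdot\frac{\ln(1/t)}{\ln\ln(1/t)}\Big).$$
*For convex values and the nearest point rule, the limit has modulus of continuity at most*
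$$\big(\ln(1/t)\big)^{-\log_2(1/\kappa)+o(1)}.$$
*For given $\lambda$ and $\theta$, the constants $i\ln(1/\kappa)$ and $\log_2(1/\kappa)$ cannot be replaced by larger ones valid for all such data, even in $\mathbb R^3$.*

**Theorem 3.3.** *If $\varepsilon_\infty>0$ and $(1+\varepsilon_\infty)\theta<1$, then for all admissible data and every bounded $F\subset H$ there are $c_2,\chi>0$ such that each quantity in Theorem 3.1, in its respective case, is at most $c_2\|f-f'\|^\chi$ for $f,f'\in F$. If $\varepsilon_\infty=0$, there are admissible data in $\mathbb R^3$ with convex values, and a starting point, for which no such bound holds on the unit ball, even for the gap.*

*Proof.* Let $\varepsilon_\infty>0$, and take $\kappa_1$ as in Lemma 3.3. The limits are bounded, so we may assume that $t=\|f-f'\|\in(0,1)$. The derivations of (3.5) and (3.6) did not use $\varepsilon_\infty=0$. They give $\Delta_n\le\Lambda^nt$ in Case $i$, where $\Lambda=c\,\varepsilon_\infty^{-1/i}$. The two limits therefore differ by at most $\Lambda^nt+2c_1\kappa_1^n$. Taking $n=\lfloor\ln(1/t)/\ln(\Lambda/\kappa_1)\rfloor$ proves the bound with
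$$\chi=\frac{\ln(1/\kappa_1)}{\ln(\Lambda/\kappa_1)}.$$
The second assertion follows from Theorem 3.2 with $i=2$, because $T_2(t)=o(\ln(1/t))$. □

**Remark 3.4.** These results supplement the convergence theorem of Liu-Ume-Kang [7] with the sharp worst-case dependence of its limits on the load. They also show that Lipschitz estimates for solution sets, such as those of Lim [6] and Ding [3], do not carry over to the solutions reached by this algorithm. The examples depend on the tolerances, on $\lambda$ and on the starting point, and we make no claim about typical problems.
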